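# COMMON MINIMAX ESTIMATORS IN LOCATION VECTOR PROBLEMS AND THE NUMBER OF LOSSES NEEDED TO BLOCK THEM

Claude

*Autonomous unpublished manuscript*

> Let $X$ be $p$-variate normal, $p\ge3$, with mean $\theta$ and known covariance matrix. Let $k(p)$ be the least number of positive definite quadratic losses for which $X$ is the only estimator that is minimax under all of them. It is shown that $k(p)=2p-1$ when $p-1$ is a power of two, and that $2p-O(\log p)\le k(p)\le 2p-1$ in general. The lower bound rests on the fact that any compact family of positive definite quadratic losses with one common pair of conjugate directions admits a simultaneous improvement on $X$. The bounds extend to nonquadratic losses, under growth and nondegeneracy conditions, and to several error densities with four moments under one quadratic loss. If only generalized Bayes estimators are allowed, the number of quadratic losses needed is exactly $p$.

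## 1. Introduction

A random vector $X$ in $R^p$, $p\ge3$, has density $f(x-\theta)$, and an estimate $d$ of $\theta$ is charged the loss $L(d-\theta)$. Call the pair $(f,L)$ a *problem*. In every problem below, $\delta_0(X)=X$ is best invariant. For an estimator $\delta(x)=x+\gamma(x)$, put

$$\Delta_\delta(\theta)=E_\theta L(\delta(X)-\theta)-E_\theta L(X-\theta).$$

When $\delta_0$ is minimax, as it is for quadratic loss, the minimax estimators are those with $\Delta_\delta\le0$.

The inadmissibility of $\delta_0$ goes back to Stein (1956) and, for general problems, to Brown (1966). Berger (1976) called $\delta$ *tail minimax* if $\Delta_\delta\le0$ off a compact set. Under regularity conditions he proved that

$$\Delta_\delta(\theta)=\operatorname{tr}(J_\gamma(\theta)M^t)+\tfrac12\gamma^t(\theta)\mathscr L\gamma(\theta)+o(|\theta|^{-2}),\tag{1.1}$$

where $J_\gamma$ is the Jacobian matrix, $\mathscr L$ is the expected Hessian of the loss, and $M=E_0[\nabla L(X)X^t]$. For normal errors with covariance $\Sigma$ he found that $M=\mathscr L\Sigma$. He concluded that one tail minimax estimator serves all losses with the same $\mathscr L$.

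Users of a published estimate will not generally have the same $\mathscr L$. How many users can always be served at once, however their losses differ?

Call $\delta$ a *common improvement* for a family of problems if $\Delta_\delta\le0$ everywhere in each problem and $\delta\ne\delta_0$ on a set of positive measure. Call it *strict* if $\Delta_\delta<0$ everywhere in each problem. A family with no common improvement is said to *block*. Let $k(p)$ be the least number of positive definite quadratic losses that can block when $X$ is $N(\theta,I)$.

Several losses at once were first studied by Brown (1975), for weighted sums of coordinate losses. This is the case of diagonal $\mathscr L$, and no novelty is claimed here for the existence of common improvements in that case. Shinozaki (1980) considered classes of quadratic losses, and Hwang (1985) all nondecreasing functions of one norm.

The closest counting result comes from random walks. For symmetric $M$, Berger's conditions allow a shift proportional to $-AA^tx/|A^tx|^2$ when

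$$\operatorname{tr}(A^tMA)>2\operatorname{ch}_{\max}(A^tMA),\tag{1.2}$$

where $\operatorname{ch}_{\max}$ is the largest eigenvalue. Peres, Popov and Sousi (2013) met (1.2) as a condition for transience. Eldan, Nazarov and Peres (2018) proved that one $A$ satisfies it for any $p-1$ positive definite matrices, and that this fails for some $p$ matrices. It follows that $k(p)\ge p$. The link between admissibility and recurrence found by Brown (1971) might suggest equality.

The answer is about twice as large. Theorem 4 shows that

$$2p-O(\log p)\le k(p)\le 2p-1,\qquad\text{and}\qquad k(p)=2p-1\ \text{ for } p=3,5,9,17,\dots.$$

Thus in three dimensions any four positive definite quadratic losses have a common improvement, and five need not. The value $p$ is the threshold for generalized Bayes estimators (Theorem 5).

Two results on differential inequalities underlie these bounds.

- Theorem 1 constructs a common improvement whenever the matrices $M$ lie in a compact positive definite family and, in some basis, share a single zero entry. The nonembedding theorems for real projective space force such a zero unless there are nearly $2p$ matrices.
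- Theorem 2 is a Liouville theorem which is stable under perturbation. It shows that $2p-1$ losses block if they are close enough to squares of linear forms in general position.

Section 2 proves these two theorems. Section 3 applies them to several losses, to several densities, and to the case in which both vary. The exact value of $k(p)$ is not obtained when $p-1$ is not a power of two. The improvements constructed are also not claimed to be of practical size.

## 2. Theoretical results

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $B(y,r)$ be the closed ball with center $y$ and radius $r$, and put $B_r=B(0,r)$. The indicator of a set $S$ is $1_S$, the coordinate vectors are $e_i$, and $\|\cdot\|$ is the operator norm. Positive definite matrices are understood to be symmetric, smooth means $C^\infty$, and $K$ denotes a constant which may change from line to line. For a matrix $M$ and a vector field $\gamma$, define

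$$D_M\gamma=\operatorname{tr}(J_\gamma M^t)=\sum_{i,j}m_{ij}\,\partial_j\gamma_i .$$

A family of symmetric matrices has a *conjugate pair* if there are nonzero $\xi,\eta\in R^p$ with $\xi^tQ\eta=0$ for every $Q$ in the family.

The positive results concern problems satisfying either of the following.

**ASSUMPTIONS.**

1. The density $f$ is $N(0,I)$. The loss is measurable, with $0\le L(x)\le K_0e^{K_0|x|}$. The function $y\mapsto E_0L(X+y)$ is minimized at zero, and its Hessian there, $\mathscr L=E_0[L(X)(XX^t-I)]$, is positive definite. In this case put $M=\mathscr L$.
2. The loss is $|x|^2$. The density has mean zero and covariance matrix $\Sigma$, and $E_0|X|^4\le K_0$. In this case put $M=2\Sigma$.

*Discussion of Assumptions.* In both cases $M$ agrees with the matrix in (1.1) whenever Berger's conditions hold. Assumption 1 requires no continuity, so it allows the indicator of the complement of a ball centered at zero. For $L(x)=x^tQx$ it gives $M=2Q$.

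A common known covariance matrix in Assumption 1, or a common positive definite quadratic loss in Assumption 2, is reduced to the identity by a linear change of variables. This changes all the matrices $\mathscr L$, or all the matrices $\Sigma$, by the same congruence. It therefore preserves the existence of a conjugate pair.

**THEOREM 1.** *Let $p\ge3$, and let $\mathcal Q$ be a compact set of positive definite matrices with a conjugate pair. There is a smooth $h:R^p\to R^p$, homogeneous of degree $-1$ outside a ball, such that*

$$D_Qh(x)\le-\langle x\rangle^{-2}\qquad\text{for all } x\in R^p,\ Q\in\mathcal Q.\tag{2.1}$$

The field $h$ is assembled from three kinds of compactly supported fields. Fix $0<\lambda\le1$, and let

$$\mathcal Q_\lambda=\{Q=Q^t:\ \lambda I\le Q\le I,\ q_{12}=0\}.$$

For real functions $u,v$ on $R^p$, write $u\preceq v$ if there is a smooth compactly supported field $\phi$ such that $D_Q\phi\ge u-v$ everywhere, for all $Q\in\mathcal Q_\lambda$. This relation is transitive and is implied by $u\le v$. It is preserved by addition, by multiplication by positive constants, by translation and dilation of $x$, and by interchange of $x_1$ and $x_2$.

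Write $x=(x_1,x_2,x')$, and let $[s,t,r]$ be the indicator of the set $\{|x_1|\le s,\ |x_2|\le t,\ |x'|\le r\}$.

**LEMMA 1.** *There is $C=C(\lambda)\ge2$ such that, for $0<s\le r$ and $t>0$,*

(a) $s^{-1}[s,t,r]\preceq Cr^{-1}[2r,2t,2r]$,

(b) $r^{-1}[r,t,r]\preceq Cs^{-1}[s,2t,Cr]$.

*For each $T>1$ there is also $K=K(p,\lambda,T)$ such that, for all $y$ and $r>0$,*

(c) $1_{B(y,Tr)}\preceq K1_{B(y,r)}$.

PROOF. If $\phi=\phi_1e_1$, then

$$D_Q\phi=q_{11}\partial_1\phi_1+q^t\nabla_{x'}\phi_1,\qquad \lambda\le q_{11}\le1,\quad |q|\le1,\tag{2.2}$$

where $q=(q_{13},\dots,q_{1p})^t$. No derivative in $x_2$ occurs, so a cutoff in $x_2$ costs nothing, however small $t$ is. Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and equal to $0$ outside $[-2,2]$.

(a) Put $\Psi(u)=\int_0^u\chi$, so that $|\Psi|\le2$, and take

$$\phi_1=\Psi(x_1/s)\,\chi(x_1/r)\,\chi(x_2/t)\,\chi(|x'|/r).$$

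In (2.2), differentiation of the first factor contributes at least $\lambda s^{-1}[s,t,r]$. The other terms are bounded in absolute value by $Kr^{-1}[2r,2t,2r]$. Dividing by $\lambda$ gives (a).

(b) Let $\Lambda=2/\lambda$ and $n(x)=\Lambda|x_1|+(r^2+|x'|^2)^{1/2}$. Choose a smooth, odd, nondecreasing $\psi$ which vanishes near $0$ and equals $1$ on $[1,\infty)$. Choose a smooth nonincreasing $\zeta$ with $\zeta'\le-1$ on $[0,\Lambda+2]$ and $\zeta=0$ on $[\Lambda+3,\infty)$. Then

$$\phi_1=-\psi(x_1/s)\,\chi(x_2/t)\,\zeta(n/r)$$

is smooth and has compact support. With the arguments suppressed, (2.2) gives

$$D_Q\phi=-s^{-1}q_{11}\psi'\chi\zeta+r^{-1}\chi|\zeta'|\,\psi\,\big(\Lambda q_{11}\operatorname{sgn}x_1+q^t\nabla_{x'}n\big).$$

The first term is at least $-Ks^{-1}[s,2t,(\Lambda+3)r]$. Since $\Lambda q_{11}\ge2$ and $|q^t\nabla_{x'}n|\le1$, the second is at least

$$r^{-1}\chi|\zeta'||\psi|\ \ge\ r^{-1}\big([r,t,r]-[s,t,r]\big).$$

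As $r^{-1}\le s^{-1}$, (b) follows.

(c) It suffices to take $y=0$ and $r=1$. Let $w(x)=\exp\{-\nu/(4T^2-|x|^2)\}$ for $|x|<2T$, and $w(x)=0$ otherwise, where $\nu=8(p+1)T^4/\lambda$. For $\phi(x)=-w(x)x$ and $|x|<2T$,

$$D_Q\phi=w\left[\frac{2\nu\,x^tQx}{(4T^2-|x|^2)^2}-\operatorname{tr}Q\right]\ge w\,[(p+1)|x|^2-p].$$

This is at least $w$ outside $B_1$ and at least $-p$ inside. Since $w$ has a positive minimum on $B_T$, (c) follows. □

PROOF OF THEOREM 1. Suppose first that $\mathcal Q=\mathcal Q_\lambda$. Apply (b) in $x_1$ and then in $x_2$. For $r\ge1$ this gives

$$r^{-2}[r,r,r]\preceq Cr^{-1}[1,2r,Cr]\le C^2(Cr)^{-1}[1,Cr,Cr]\preceq C^3[2,1,C^2r].\tag{2.3}$$

Applying (a) in the same way gives, for $R\ge2$,

$$[2,1,R]\preceq2CR^{-1}[2R,2,2R]\preceq2C^2R^{-2}[4R,4R,4R]\le2C^2R^{-2}1_{B_{7R}}.\tag{2.4}$$

Relation (2.3) will be used at many scales, on disjoint parts of one tube, and (2.4) only once. This is where $p\ge3$ is needed.

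Put $r_j=4^j$ and $y_j=2C^2r_je_3$. Since $B_{r_j}\subset B(y_j,(2C^2+1)r_j)$, part (c) and a translate of (2.3) give

$$r_j^{-2}1_{B_{r_j}}\preceq Kr_j^{-2}1_{B(y_j,r_j)}\preceq K\,[2,1,C^2r_j](\,\cdot-y_j),$$

with $K$ independent of $j$. The last indicator is supported where $C^2r_j\le|x'|\le3C^2r_j$, and these sets are disjoint for different $j$. Hence the sum of these indicators over $1\le j\le N$ is at most $[2,1,R]$, where $R=3C^2r_N$. By (2.4),

$$\sum_{j=1}^Nr_j^{-2}1_{B_{r_j}}\preceq K_1S^{-2}1_{B_S},\qquad S=7R,\tag{2.5}$$

where $K_1$ does not depend on $N$.

Fix $N>K_1$, let $\phi$ be a field establishing (2.5), and define

$$h(x)=-\int_0^1\phi(tx)\,dt .$$

This field is smooth. For large $|x|$ it equals $-\int_0^\infty\phi(tx)\,dt$, which is homogeneous of degree $-1$. Moreover,

$$D_Qh(x)=-\int_0^1t\,(D_Q\phi)(tx)\,dt,\qquad \int_0^1t\,r^{-2}1_{B_r}(tx)\,dt=\tfrac12\min(r^{-2},|x|^{-2}).$$

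Since every $r_j\le S$, (2.5) yields

$$D_Qh(x)\le-\tfrac12(N-K_1)\min(S^{-2},|x|^{-2}).$$

A positive multiple of $h$ therefore satisfies (2.1).

For general $\mathcal Q$, the vectors $\xi,\eta$ of a conjugate pair are linearly independent, because the matrices are positive definite. Let $U$ be a nonsingular matrix whose first two columns are $\xi$ and $\eta$. After $U$ is rescaled, compactness gives $U^t\mathcal QU\subset\mathcal Q_\lambda$ for some $\lambda$. Let $\tilde h$ be the field just constructed, and put $h(x)=U\tilde h(U^tx)$. Then $D_Qh(x)=(D_{U^tQU}\tilde h)(U^tx)$, so a positive multiple of $h$ satisfies (2.1). □

The rescaling device of Stein (1956) and Brown (1966) turns (2.1) into a risk inequality for all $\theta$.

**COROLLARY 1.** *Consider a family of problems, each satisfying Assumption 1 or Assumption 2 with the same $K_0$. Suppose that their matrices $M$ lie in a compact set of positive definite matrices with a conjugate pair. Let $h$ be given by Theorem 1. If $c>0$ is small enough and $a$ is large enough, then $\delta(x)=x+(c/a)h(x/a)$ satisfies*

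$$\Delta_\delta(\theta)\le-\frac{c}{2(a^2+|\theta|^2)}$$

*for all $\theta$, in every problem of the family.*

PROOF. Take $c\le1\le a$. The constants below do not depend on $a$, $c$, $\theta$ or the problem. With $\rho(x)=(a^2+|x|^2)^{1/2}$, the derivatives of $\gamma$ of order $j\le2$ are bounded by $Kc\rho(x)^{-1-j}$.

Fix $\theta$, and write $\rho=\rho(\theta)$, $J=J_\gamma(\theta)$ and $u(z)=\gamma(\theta+z)$. Since $\rho(\theta)\le(1+|z|)\rho(\theta+z)$,

$$|u(z)|\le Kc\langle z\rangle\rho^{-1},\qquad\|J_u(z)\|\le Kc\langle z\rangle^2\rho^{-2}.\tag{2.6}$$

Also,

$$|u(z)-u(0)-Jz|+\|J_u(z)-J\|\le Kc\langle z\rangle^3\rho^{-3}.\tag{2.7}$$

For $|z|\le\rho/2$ this is Taylor's theorem. For $|z|>\rho/2$ the left side is at most $Kc(1+|z|/\rho)\le Kc|z|^3\rho^{-3}$.

Put $\varepsilon=c\rho^{-3}+c^2\rho^{-2}$ and $Z=X-\theta$. It will be shown that

$$|\Delta_\delta(\theta)-D_M\gamma(\theta)|\le K\varepsilon.\tag{2.8}$$

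Under Assumption 2, $\Delta_\delta=2E[Z^tu(Z)]+E|u(Z)|^2$. Thus (2.8) follows from (2.6), (2.7) and the moment conditions.

Under Assumption 1, take $c$ so small that $|u|\le1$ and $\|J_u\|\le\frac12$. Then $z\mapsto y=z+u(z)$ is a diffeomorphism of $R^p$. The density of $Z+u(Z)$ at $y$, divided by $f(y)$, is

$$\frac{\exp\{y^tu(z)-|u(z)|^2/2\}}{\det(I+J_u(z))}
=1+y^tu(z)-\operatorname{tr}J_u(z)+O\big(\langle y\rangle^2e^{|y|}(|u(z)|^2+\|J_u(z)\|^2)\big).$$

By (2.6), (2.7) and $y-z=u(z)$, this equals

$$1+y^tu(0)+y^tJy-\operatorname{tr}J+O(e^{2|y|}\varepsilon).$$

Multiply by $L(y)f(y)$ and integrate. The linear term vanishes, since $E[L(Z)Z]$ is the gradient of $y\mapsto EL(Z+y)$ at its minimum. The next two terms give $\operatorname{tr}(J\mathscr L)$. This proves (2.8).

Finally, (2.1) gives $D_M\gamma(\theta)\le-c\rho^{-2}$. Hence $\Delta_\delta(\theta)\le-c\rho^{-2}(1-K/a-Kc)$, and the conclusion follows. □

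The remaining results of this section go in the opposite direction. Say that matrices $M_1^0,\dots,M_k^0$, not necessarily symmetric, have the *mean value property* if there is $K_2$ such that

$$|b(0)|\le K_2\int_{B_1}|b|\tag{2.9}$$

for every field $b$ which is smooth near $B_1$ and satisfies $D_{M_i^0}b\le0$ on $B_1$ for all $i$.

Nonzero vectors $v_1,\dots,v_k$ have the *complement property* if, however they are divided into two sets, one of the sets spans $R^p$. This notion comes from phase retrieval (Balan, Casazza and Edidin (2006)). It requires $k\ge2p-1$, and it holds for $2p-1$ vectors of which every $p$ are linearly independent.

**LEMMA 2.** *The following families have the mean value property.*

(i) *The matrices $v_iv_i^t$, if the $v_i$ have the complement property.*

(ii) *The matrices $e_ie_i^t$, together with all $e_ie_j^t-e_je_i^t$, $i\ne j$.*

PROOF. (i) Take $|v_i|=1$. The inequalities say that $t\mapsto v_i^tb(x+tv_i)$ is nonincreasing. Hence, for $|x|\le1-1/p$,

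$$|v_i^tb(x)|\le p\int_{-1/p}^{1/p}|b(x+tv_i)|\,dt .$$

If $H$ is a proper subspace, the $v_i$ outside $H$ span $R^p$. Only finitely many such sets of vectors occur. Therefore, with $K$ independent of $H$,

$$|b(x)|\le K\sum_{v_i\notin H}\int_{-1/p}^{1/p}|b(x+tv_i)|\,dt .$$

Start at $x=0$ and apply this inequality $p$ times, taking for $H$ the span of the directions already used. This bounds $|b(0)|$ by a finite sum of terms

$$K\int_{[-1/p,1/p]^p}|b(t_1v_{i_1}+\dots+t_pv_{i_p})|\,dt,$$

in each of which $v_{i_1},\dots,v_{i_p}$ is a basis. A linear change of variables gives (2.9).

(ii) Here $J_b$ is symmetric, so $b=\nabla g$ on $B_1$, and $g$ is concave in each variable separately. Normalize $g$ so that $\int_{B_1}g=0$. A differentiable concave function $\beta$ on $[-1/p,1/p]$ satisfies the standard estimate $|\beta(0)|+|\beta'(0)|\le K\int|\beta|$. Use it first in $x_i$, and then in each of the other variables, to obtain $|\partial_ig(0)|\le K\int_{B_1}|g|$. Poincaré's inequality now gives (2.9). □

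**THEOREM 2.** *Let $M_1^0,\dots,M_k^0$ have the mean value property. Then there is $\varepsilon>0$ such that the following holds whenever $\|M_i-M_i^0\|<\varepsilon$ for all $i$. If $b$ is smooth on $R^p$, if $D_{M_i}b\le0$ for all $i$, and if $\int_{B_r}|b|=O(r^{p-1})$ as $r\to\infty$, then $b=0$.*

PROOF. The proof is a compactness argument of the kind used in elliptic regularity theory. Put $F_b(r)=r^{1-p}\int_{B_r}|b|$. Choose $0<\tau<\frac14$ with $4^pK_2\operatorname{vol}(B_1)\tau<\frac12$. It is enough to find $\varepsilon$ such that all smooth solutions of the inequalities satisfy

$$F_b(\tau)\le\tfrac12F_b(1).\tag{2.10}$$

Indeed, (2.10) applied to dilates of $b$ gives $F_b(r)\le2^{-n}F_b(\tau^{-n}r)$, and the right side tends to zero.

If there is no such $\varepsilon$, there are matrices $M_i^n\to M_i^0$ and corresponding solutions $b_n$ with $F_{b_n}(1)=1$ and $F_{b_n}(\tau)>\frac12$. Let $\chi$ be smooth and supported in $B_1$, with $0\le\chi\le1$ and $\chi=1$ on $B_{3/4}$. For $u_n=\chi b_n$,

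$$D_{M_i^n}u_n=\chi D_{M_i^n}b_n+b_n^tM_i^n\nabla\chi\le K|b_n|1_{B_1}.$$

The left side has integral zero. Hence

$$\|u_n\|_1\le1,\qquad\|D_{M_i^n}u_n\|_1\le K.\tag{2.11}$$

For $\xi\ne0$, the vectors $M_i^0\xi$ span $R^p$. Otherwise some $\eta\ne0$ is orthogonal to all of them. The fields $b(x)=\eta\exp\{-l(\xi^tx)^2\}$ then satisfy $D_{M_i^0}b=0$, and they violate (2.9) as $l\to\infty$. It follows that

$$P_n(\xi)=\sum_iM_i^n\xi\,(M_i^n\xi)^t$$

is positive definite on $|\xi|=1$, uniformly for large $n$. Taking Fourier transforms gives

$$\hat u_n(\xi)=\sum_i\mu_i^n(\xi)\,\widehat{D_{M_i^n}u_n}(\xi),\qquad \mu_i^n(\xi)=-\sqrt{-1}\,P_n(\xi)^{-1}M_i^n\xi .$$

Each $\mu_i^n$ is smooth away from zero and homogeneous of degree $-1$.

Let $\omega$ be a Schwartz function whose transform has compact support and equals $1$ near zero. For any function $g$, write $g_s(x)=s^{-p}g(x/s)$. Define $G^{i,n}$ by

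$$\widehat{G^{i,n}}(\xi)=[\hat\omega(\xi/2)-\hat\omega(\xi)]\,\mu_i^n(\xi).$$

These transforms are supported in a fixed annulus, and their derivatives of each order are bounded uniformly in $n$. Thus $\|G^{i,n}\|_1\le K$. By homogeneity,

$$u_n*\omega_{s/2}-u_n*\omega_s=s\sum_iG^{i,n}_s*D_{M_i^n}u_n .$$

Summing over $s,s/2,s/4,\dots$ and using (2.11) gives $\|u_n-u_n*\omega_s\|_1\le Ks$. For fixed $s$, the functions $u_n*\omega_s$ are uniformly bounded and equicontinuous. Hence $\{u_n\}$ is totally bounded in $L^1(B_1)$.

Let $u$ be the limit of a subsequence. Then $\int_{B_1}|u|\le1$ and $F_u(\tau)\ge\frac12$. Also $D_{M_i^0}u\le0$ in the interior of $B_{3/4}$, in the sense of distributions. Mollify $u$ with nonnegative kernels of small support, and apply (2.9), rescaled, on the balls $B(x,\frac14)$ with $|x|\le\frac14$. This shows that $|u|\le4^pK_2$ almost everywhere on $B_{1/4}$. By the choice of $\tau$, $F_u(\tau)<\frac12$, a contradiction. □

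To apply Theorem 2 to arbitrary estimators, one passes to the bias function, as in the information inequality method of Hodges and Lehmann (1951) and Stein (1956).

**LEMMA 3.** *For $1\le i\le k$, let problem $i$ have $N(0,\Sigma_i)$ errors and loss $x^tQ_ix$, with $\Sigma_i$ and $Q_i$ positive definite. Suppose that $\delta(x)=x+\gamma(x)$ is a common improvement. Then there is a smooth field $b\not\equiv0$ such that*

$$2D_{Q_i\Sigma_i}b+b^tQ_ib\le0\quad(1\le i\le k),\qquad\int_{B_r}|b|=O(r^{p-1}).\tag{2.12}$$

*If $\gamma$ is almost everywhere the gradient of a smooth function, then $J_b$ is symmetric.*

PROOF. The risks are bounded, so $E_\theta|\gamma(X)|^2$ is bounded in each problem. Let $b_i(\theta)=E_\theta\gamma(X)$ in problem $i$. Then $b_i$ is smooth, and $J_{b_i}\Sigma_i=E_\theta[\gamma(X)(X-\theta)^t]$. In particular $b_i$ and $J_{b_i}$ are bounded. Expanding the loss and using Jensen's inequality gives

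$$2D_{Q_i\Sigma_i}b_i+b_i^tQ_ib_i\le\Delta^i_\delta\le0,\tag{2.13}$$

where $\Delta_\delta^i$ is the risk difference in problem $i$.

Choose $\sigma$ so that every $\sigma^2I-\Sigma_i$ is positive definite, and let $b$ be the convolution of $\gamma$ with $N(0,\sigma^2I)$. Convolve (2.13) with $N(0,\sigma^2I-\Sigma_i)$ and use Jensen's inequality again. This gives the inequalities in (2.12). Completeness of the normal location family shows that $b\not\equiv0$.

Let $\chi$ be a smooth cutoff, equal to $1$ on $B_r$ and supported in $B_{2r}$, with $|\nabla\chi|\le K/r$. Multiply one of the inequalities by $\chi^2$ and integrate by parts. The result is

$$\int\chi^2|b|^2\le K\int|\chi||b||\nabla\chi|,\qquad\text{and hence}\qquad\int_{B_r}|b|^2\le Kr^{p-2}.\tag{2.14}$$

The Cauchy–Schwarz inequality gives the growth bound in (2.12).

Finally, the integrals of $|\gamma|^2$ over unit balls are bounded, so $\gamma$ is a tempered distribution. The equations $\partial_j\gamma_i=\partial_i\gamma_j$ therefore persist under convolution with a normal density. □

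## 3. Applications

### A. Several losses for the normal distribution

Throughout this part, $X$ is $N(\theta,I)$ and $p\ge3$. Consider first users who are each concerned mainly with one linear function $v_i^t\theta$.

**THEOREM 3.** *For nonzero vectors $v_1,\dots,v_k$, the following are equivalent.*

(i) *The $v_i$ have the complement property.*

(ii) *There is $\varepsilon>0$ such that the losses $x^tQ_ix$, $1\le i\le k$, block whenever the $Q_i$ are positive definite and $\|Q_i-v_iv_i^t\|<\varepsilon$.*

PROOF. Assume (i), and take $\varepsilon$ from Lemma 2(i) and Theorem 2. By Lemma 3, a common improvement would give a nonzero field of the kind which Theorem 2 excludes. Thus (ii) holds.

If (i) fails, there are nonzero $\xi,\eta$ such that each $v_i$ is orthogonal to one of them. If $\xi$ and $\eta$ are parallel, then every $v_i$ is orthogonal to $\xi$, and $\eta$ can be replaced by any nonzero vector. So $\xi$ and $\eta$ may be taken linearly independent. Choose a positive definite $W$ with $\xi^tW\eta=0$. For every $t>0$, the matrices $v_iv_i^t+tW$ have a conjugate pair. By Corollary 1 they do not block. □

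Let $m(p)$ be the least number of real symmetric $p\times p$ matrices with no conjugate pair. Wang and Xu (2019, Theorem 2.1 and Section 5) identify $m(p)$ with the minimal number of measurements in generalized real phase retrieval. They show that

$$m(p)\ge2p-O(\log p),\qquad m(p)=\begin{cases}2p-1,&p=2^r+1,\\2p-2,&p=2^r+2,\end{cases}\qquad r\ge1.\tag{3.1}$$

**THEOREM 4.** (i) *Any family of fewer than $m(p)$ losses satisfying Assumption 1 has a strict common improvement.*

(ii) *There is a nonempty open set of $(2p-1)$-tuples of positive definite quadratic losses which block.*

*Consequently $m(p)\le k(p)\le2p-1$. In particular $k(p)=2p-O(\log p)$, and $k(p)=2p-1$ when $p-1$ is a power of two.*

PROOF. In (i) the matrices $\mathscr L$ have a conjugate pair, by the definition of $m(p)$, so Corollary 1 applies. For (ii), apply Theorem 3 to $v_i=(1,t_i,\dots,t_i^{p-1})^t$, where $t_1,\dots,t_{2p-1}$ are distinct. The last assertions follow from (3.1). □

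The example in (ii) has a simple reading. If $\theta$ is the coefficient vector of a polynomial, each of $2p-1$ users cares mainly about its value at a different point.

The lower bounds in (3.1) are topological, by an argument going back to Hopf (1940). Suppose that $Q_1$ is positive definite and that $Q_1,\dots,Q_k$ have no conjugate pair. On the ellipsoid $x^tQ_1x=1$, consider the map

$$x\mapsto(x^tQ_2x,\dots,x^tQ_kx).$$

If $x$ and $y$ have the same image, then $(x+y)^tQ_i(x-y)=0$ for all $i$, so $y=\pm x$. A nonzero tangent vector in the kernel of the differential at $x$ would form a conjugate pair with $x$. The map therefore embeds the projective space $RP^{p-1}$ in $R^{k-1}$. Thus any four positive definite quadratic losses in three dimensions have a common improvement because the projective plane does not embed in $R^3$.

The blocking families of Theorem 3 also prevent the gain of order $|\theta|^{-2}$ which Berger's sufficient condition for tail minimaxity provides.

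**COROLLARY 2.** *Let the $v_i$ have the complement property, and let the $Q_i$ be positive definite and sufficiently close to $v_iv_i^t$. If $\delta$ is tail minimax under every loss $x^tQ_ix$, then*

$$\limsup_{|\theta|\to\infty}|\theta|^2\Delta_\delta^i(\theta)=0\qquad\text{for every } i.$$

PROOF. Outside a ball, the bias is smooth and satisfies (2.13). Multiplying it by a cutoff gives a smooth field $b$ on $R^p$ which equals the bias outside some $B_R$ and satisfies

$$2D_{Q_i}b+b^tQ_ib\le K1_{B_R}.$$

As in (2.14), $\int_{B_r}|b|^2\le Kr^{p-2}$ for $r\ge1$. The fields $b_n(x)=nb(nx)$ satisfy the same bound for $r\ge1/n$. A subsequence therefore converges weakly in $L^2_{\rm loc}$ to a field $u$ which satisfies it for all $r$.

Now $D_{Q_i}b_n\le Kn^21_{B_{R/n}}$, and the right side tends to zero in $L^1$ because $p\ge3$. Hence $D_{Q_i}u\le0$ on $R^p$. Theorem 2, applied to mollifications of $u$, gives $u=0$.

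If $\Delta_\delta^i(\theta)\le-\kappa|\theta|^{-2}$ for some $\kappa>0$ and all large $|\theta|$, then (2.13) gives $2D_{Q_i}u\le-\kappa|x|^{-2}$ away from zero. This contradicts $u=0$. □

Under any positive definite quadratic loss, the generalized Bayes estimator for a prior $\pi$ is $x+\nabla\log\pi^*(x)$, where $\pi^*$ is the marginal density, assumed finite. For these estimators the threshold is smaller.

**THEOREM 5.** (i) *Any $p-1$ positive definite quadratic losses have a strict common improvement which is generalized Bayes.*

(ii) *For all sufficiently small $\varepsilon>0$, the $p$ losses $x_i^2+\varepsilon|x|^2$ have a strict common improvement, but no common improvement which is generalized Bayes. Each of their common improvements is inadmissible under every positive definite quadratic loss.*

PROOF. (i) This part combines known results. By Theorem 1 of Eldan, Nazarov and Peres (2018), some matrix $A$ satisfies (1.2) for $M=Q_1,\dots,Q_{p-1}$. Put $y=A^t\theta$ and $\pi(\theta)=(1+|y|^2)^{-s}$. Then

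$$\operatorname{tr}(Q_i\nabla^2\pi)=-2s(1+|y|^2)^{-s-2}\big[(1+|y|^2)\operatorname{tr}(A^tQ_iA)-2(1+s)\,y^tA^tQ_iAy\big].$$

For small $s>0$ this is negative everywhere, and convolution gives $\operatorname{tr}(Q_i\nabla^2\pi^*)<0$. The field $\gamma=\nabla\log\pi^*$ and its Jacobian are bounded. The identity of Stein (1981) therefore yields

$$\Delta_\delta^i(\theta)=E_\theta\big[2\operatorname{tr}(Q_i\nabla^2\pi^*)/\pi^*-\gamma^tQ_i\gamma\big]<0 .$$

(ii) The matrices $e_ie_i^t+\varepsilon I$ have the conjugate pair $e_1,e_2$, so Corollary 1 gives a strict common improvement.

A generalized Bayes common improvement would give a nonzero $b$ as in Lemma 3, with symmetric Jacobian. Then $D_Mb=0$ for every antisymmetric $M$. For small $\varepsilon$, this is excluded by Lemma 2(ii) and Theorem 2.

Every estimator admissible under squared error is almost everywhere generalized Bayes (Brown (1971)). So each common improvement $\delta$ is dominated under squared error by some $\delta+d$. The usual argument transfers this to any positive definite $Q$. If $t$ is the least eigenvalue of $Q$, the risk of $\delta+tQ^{-1}d$ under $x^tQx$, minus that of $\delta$, is

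$$2tE_\theta[(\delta-\theta)^td]+t^2E_\theta[d^tQ^{-1}d]\le t\,\big(E_\theta|\delta+d-\theta|^2-E_\theta|\delta-\theta|^2\big).$$

Hence $\delta$ is also dominated under $x^tQx$. □

### B. Several densities under squared error loss

Now let the users agree on the loss $|x|^2$ and differ about the distribution of the errors.

**THEOREM 6.** *Let $p\ge3$.*

(i) *Fix $0<\lambda\le\Lambda$ and $K_0$. One estimator is a strict common improvement for all densities with mean zero, $E_0|X|^4\le K_0$ and $\lambda I\le\Sigma\le\Lambda I$ under which $X_1$ and $X_2$ are uncorrelated. The same is true if "are uncorrelated" is replaced by "have equal variances."*

(ii) *Any family of fewer than $m(p)$ densities with mean zero and finite fourth moments has a strict common improvement.*

(iii) *There are $2p-1$ normal densities with mean zero which block.*

PROOF. Parts (i) and (ii) follow from Corollary 1. In (i) the conjugate pair is $e_1,e_2$ in the first case and $e_1+e_2,\ e_1-e_2$ in the second.

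For (iii), take $2p-1$ vectors $v_i$ with the complement property, and positive definite $\Sigma_i$ close to $v_iv_i^t$. Apply Lemma 3 with $Q_i=I$, followed by Lemma 2(i) and Theorem 2. □

In (i) the ratio $\Lambda/\lambda$ is arbitrary, and nothing further need be known about the other correlations. By (iii), the single linear restriction on $\Sigma$ cannot in general be dropped.

### C. Losses and densities which both vary

In Parts A and B the matrices $M$ were symmetric. Berger's theory requires only that each $M$ have positive eigenvalues. In that generality, a large dimension does not guarantee a common improvement even for two users.

**THEOREM 7.** *For every $p\ge3$ there are positive definite matrices $Q$ and $\Sigma$ such that the following two problems block: $N(0,\Sigma)$ errors with loss $x^tQx$, and $N(0,Q)$ errors with loss $x^t\Sigma x$.*

PROOF. Let $v=(1,2,\dots,p)^t$, and let $T$ be the upper triangular matrix with $T+T^t=vv^t$. Its eigenvalues $i^2/2$ are positive and distinct, so $T=U\Lambda U^{-1}$ with $U$ real and $\Lambda$ diagonal and positive. Put $Q=U\Lambda U^t$ and $\Sigma=(UU^t)^{-1}$. Then $Q\Sigma=T$ and $\Sigma Q=T^t$.

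If there were a common improvement, the field $b\not\equiv0$ of Lemma 3 would satisfy the sum of the two inequalities in (2.12), namely

$$2v^tJ_bv+b^t(Q+\Sigma)b\le0.\tag{3.2}$$

For any $x$, the function $\beta(t)=v^tb(x+tv)$ then satisfies $\beta'\le-\kappa\beta^2$ on the whole line, for some $\kappa>0$. A negative value of $\beta$ would force it to blow up at a finite later time, and a positive value at a finite earlier time. Thus $v^tb\equiv0$, and (3.2) gives $b\equiv0$, a contradiction. □

The first dimension in which $k(p)$ is left undetermined is $p=4$, where Theorem 4 and (3.1) give $k(4)\in\{6,7\}$.
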